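# Overfitting, Minimal Penalties and a Logarithmic Gap for Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Gaussian noise a straight line program with a free output multiplier can fit, and hence the smallest penalty that model selection must charge for it. For every class of finite Vapnik-Chervonenkis (VC) dimension that is closed under scaling, a single integral gives the almost sure order of the largest overfit up to sample size $m$. For programs made of arithmetic operations and sign tests, with a semialgebraic input distribution, this order is either $\log m$ or $\log\log m$, and an algorithm decides which. Among o-minimal instruction sets, the gap disappears exactly when the exponential function is definable. We also find which products of rational powers of iterated logarithms occur as the overfit at a fixed sample size: they are $\log m$ and all those between $1$ and $\log\log m$. No compactness of the parameter set, identifiability or integrability is assumed.

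**Key words:** Genetic Programming, straight line programs, model selection, Vapnik-Chervonenkis dimension

## 1 Introduction

A straight line program (slp) computes a function through a list of assignments, each of which may reuse earlier results. Montaña, Borges, Alonso and Crespo ([1]) bounded the VC dimension of slp's in terms of the number of non-scalar operations, and turned the bound into a penalized fitness for Genetic Programming (GP). As a next step they proposed a comparison with the Akaike and Bayesian information criteria (AIC and BIC). Such criteria are still being compared experimentally for symbolic regression ([2]). The mathematical question behind these comparisons is how large the penalty for a given piece of code really has to be.

Suppose that a superfluous subprogram is appended to a correct model, and that its constants are fitted to $m$ noisy examples. The residual sum of squares drops, and the penalty must exceed this drop. AIC charges a constant, the Hannan-Quinn criterion ([3]) a multiple of $\log\log m$, and BIC ([4]) a multiple of $\log m$. Their derivations assume regular models. An slp can have jumps, poles and redundant parameters, and its output need not be square integrable.

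We find the order of the drop for every slp. Theorem 1 reduces the problem to an integral, for arbitrary scalable classes of finite VC dimension. Theorem 2, the main result, shows that for slp's the minimal penalty has either the order of BIC or the order of Hannan-Quinn. A computable rational number separates the two cases. Neither the number of parameters nor the number of non-scalar operations does so. Theorem 3 treats a fixed sample size, where the same gap appears but every logarithmic rate below it is attained.

## 2 Parametric Straight Line Programs: Basic Concepts and Examples

The instruction set is that of [1]. Division is protected by the rule $a/0=1$, and $\operatorname{sign}(a)$ is $1$ for $a\ge0$ and $0$ otherwise.

**Definition 1.** *A parametric slp is a finite list of assignments. Each applies one of $+,-,*,/,\operatorname{sign}$ to inputs $x\in\mathbb R^n$, parameters $\theta\in\mathbb R^k$, real constants or earlier results. Its last result is denoted by $g_\theta(x)$, and its scaled class is*
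$$\mathcal F=\{\alpha g_\theta:\alpha\in\mathbb R,\ \theta\in\mathbb R^k\}.$$

A free multiplier $\alpha$ is customary in GP ([5]). The function $g$ is semialgebraic. We call a distribution $\mu$ *semialgebraic* if it has a density proportional to a semialgebraic function $w:[0,1]^n\to[0,1]$. The uniform distributions on a cube and on a ball are examples.

The next definitions make sense for every Borel function $g$ and every distribution $\mu$. The suprema and choices made below are then universally measurable. We always assume that some $g_\theta$ is nonzero on a set of positive measure.

Let $x_1,x_2,\dots$ have law $\mu$ and let $\xi_1,\xi_2,\dots$ be standard Gaussian, all independent. Write $\|f\|_m^2=\sum_{i\le m}f(x_i)^2$.

**Definition 2.** *The overfit of $\mathcal F$ is*
$$D_m=\sum_{i\le m}\xi_i^2-\inf_{f\in\mathcal F}\sum_{i\le m}(\xi_i-f(x_i))^2=\sup_{f\in\mathcal F,\ \|f\|_m\le 1}\Big(\sum_{i\le m}\xi_if(x_i)\Big)^2 .$$
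*Its running maximum is $D_m^*=\max_{j\le m}D_j$.*

If $y_i=f_0(x_i)+\xi_i$, then $D_m$ is the gain obtained by replacing the correct model $f_0$ with the best $f_0+\alpha g_\theta$. Equivalently, it is twice the log-likelihood ratio.

**Definition 3.** *The isolation cost of a point $x$ is*
$$\rho(x)=\inf\Big\{\int\min(f^2,1)\,d\mu:\ f\in\mathcal F,\ f(x)=1\Big\},$$
*with $\rho(x)=1$ if there is no such $f$. Put*
$$S(m)=\int\min(m,1/\rho)\,d\mu=\int_0^m\mu(\rho<1/t)\,dt,\qquad R(m)=\log S(m)+\log\log m. \tag{1}$$

The function $S$ is nondecreasing, $1\le S(m)\le m$, and $S(2m)\le2S(m)$.

*Example 1.* Let $\mu$ be uniform on $[0,1]$. The step $\operatorname{sign}(\theta-x)$ has $\rho(x)=x$ and $S(m)=1+\log m$. The pole $1/(x-\theta)$ has $\rho=0$ and $S(m)=m$. Both programs have one parameter and one non-scalar operation.

*Example 2.* For the indicators of half-planes, $\rho(x)$ is the least measure of a half-plane containing $x$. On the unit square it is at least the area of the smallest axis-parallel rectangle joining $x$ to a corner, so $S(m)=O(\log^2m)$. On a disc it has order $d^{3/2}$ at distance $d$ from the boundary, so $S(m)\asymp m^{1/3}$.

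The letters $c,C$ denote positive constants that do not depend on $m$ and may change from line to line.

## 3 Overfit of Families of *slp*'s

Both orders in our dichotomy are known from particular models. The order $\log\log m$ appears for steps in the work of Darling and Erdős ([6]), and in Hartigan's mixture problem ([7], [8]). Overfitting by neural networks is studied in [9] and [10]; the latter proves a lower bound of order $\log m$ when two hidden units are redundant. Gassiat and van Handel ([11]) obtain minimal penalties of order $\log\log m$ under bracketing entropy hypotheses. Algebraic geometry has been applied to likelihood ratios for submodels of regular models ([12]) and for compact analytic models ([13]). These hypotheses fail for general slp's.

Several earlier ideas enter the proofs. For classes of sets, $\mu(\rho<\varepsilon)/\varepsilon$ is essentially the capacity function that Alexander ([14]) used to find growth rates of weighted empirical processes. Giné and Koltchinskii ([15]) extended that theory to bounded functions. These are the closest predecessors of Theorem 1, where the truncation in Definition 3 allows unbounded functions and yields a matching lower bound for every class. The sum in Lemma 1 is the total sensitivity of Langberg and Schulman ([16]). Lemma 4 is an elementary and effective substitute for the volume estimates of Comte, Lion and Rolin ([17]).

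### 3.1 Estimating the Overfit under Finite VC Dimension

**Definition 4.** *A class of real functions has index $p\ge1$, with constant $A$, if for every $N\ge 1$ and any $N$ pairs $(z_i,t_i)$ it produces at most $AN^p$ vectors $(\mathbf 1\{f(z_i)>t_i\})_{i\le N}$.*

By Sauer's lemma, a class whose subgraphs have VC dimension $V\ge1$ has index $V$. An arrangement of $N$ sets from a fixed semialgebraic family in $\mathbb R^{k+1}$ has $O(N^{k+1})$ cells, and the same holds in every o-minimal structure ([18]). Hence the scaled class of an slp with $k$ parameters has index $k+1$.

We need two groups of standard results. The first is Vapnik's relative deviation inequality ([19]). Suppose that a class of sets cuts at most $\Pi(N)$ subsets out of any $N$ points, and let $\mu_m$ be the empirical measure. Then
$$P\big(\exists B:\ \mu(B)-\mu_m(B)>\eta\sqrt{\mu(B)}\big)\le4\Pi(2m)e^{-m\eta^2/4}. \tag{2}$$

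For the second, let $Z$ be a subset of the unit ball of $\mathbb R^m$ and put $X=\sup_{\zeta\in Z}|\langle\xi,\zeta\rangle|$. Let $M(\eta)$ be the largest size of an $\eta$-separated subset of $Z$. Gaussian concentration, Sudakov's inequality and chaining (see [20]) give
$$P\big(\pm(X-EX)>z\big)\le e^{-z^2/2}, \tag{3}$$
$$c\eta\sqrt{\log M(\eta)}\ \le\ EX\ \le\ \sqrt{2\log(2M(\eta))}+C\int_0^\eta\sqrt{\log(2M(t))}\,dt. \tag{4}$$

**Theorem 1.** *Let $\mathcal F$ be a scaled class of index $p$ and let $\mu$ be any distribution. Almost surely, for all large $m$,*
$$\tfrac1{25}R(m)\le D_m^*\le50\,p\,R(m).$$

The proof uses three lemmas.

**Lemma 1.** *Let $Z$ be a subset of the unit ball of $\mathbb R^m$. Suppose that, as a class of functions on $\{1,\dots,m\}$, it has index $p$ with constant $A$, and that $\sum_i\sup_{\zeta\in Z}\zeta_i^2\le\Sigma$, where $\Sigma\ge1$. Then for every $q>p$,*
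$$EX\le\sqrt{2q\log\Sigma}+C(A,p,q).$$

*Proof.* We use Dudley's sampling argument ([21]). Put $e_i=\sup_Z|\zeta_i|$. Draw a pair $(i,t)$ with $|t|\le e_i$ from the measure $2|t|\,dt$, normalized by its total mass, which is at most $2\Sigma$. Note that $\int_a^b2|t|\,dt\ge(b-a)^2/2$. So if $\|\zeta-\zeta'\|\ge\eta$, then $t$ falls strictly between $\zeta_i$ and $\zeta_i'$ with probability at least $\eta^2/(4\Sigma)$.

Take an $\eta$-separated set of size $M\ge2$. With positive probability, $N=\lceil8\Sigma\eta^{-2}\log M\rceil$ independent pairs distinguish all its members. Thus $M\le AN^p$. For $p<p'<q$ and $\eta\le1$ this gives $M(\eta)\le C(\Sigma/\eta^2)^{p'}$. Apply (4) with a sufficiently small constant $\eta$. ∎

**Lemma 2.** *With probability at least $1-1/m$, every $f\in\mathcal F$ with $\|f\|_m\le1$ satisfies, at every point $x$ where $|f(x)|\le1$,*
$$f(x)^2\le\frac{C\log m}{m}\min\big(m,1/\rho(x)\big).$$

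*Proof.* Apply (2) with $\eta^2=C\log m/m$. With the stated probability, all sets $B=\{f>t\}$ satisfy
$$\mu(B)\le2\mu_m(B)+C\log m/m. \tag{5}$$
Integrate against $2t\,dt$ on $(0,1)$, for both $f$ and $-f$. When $\|f\|_m\le1$ this gives $\int\min(f^2,1)\,d\mu\le C\log m/m$.

If $0<|f(x)|\le1$, we may use $f/f(x)$ in Definition 3, and we obtain $\rho(x)\le f(x)^{-2}C\log m/m$. Combine this with $f(x)^2\le1$. ∎

**Lemma 3.** *For $z\ge1$ and $0<\varepsilon,\delta\le1$,*
$$P\Big(D_m<\frac{(z-1)^2}{1+\delta}\Big)\le\exp\big(-m\,\mu(\rho<\varepsilon)\,P(|\xi_1|>z)\big)+\frac{4m\varepsilon}\delta .$$

*Proof.* Call $i\le m$ *marked* if $\rho(x_i)<\varepsilon$ and $|\xi_i|>z$. The first term bounds the probability that no index is marked.

Otherwise, condition on the first marked index $I$ and on $(x_I,\xi_I)$. The other pairs remain independent, and their laws are symmetric in $\xi_i$. An index is marked with probability less than $1/2$, so each of these laws is at most twice the original one.

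Choose $f\in\mathcal F$, depending only on $x_I$, with $f(x_I)=1$ and $\int\min(f^2,1)\,d\mu<\varepsilon$. Let $b_i$ be $f(x_i)$ truncated to $[-1,1]$. Both $\sum_{i\ne I}b_i^2$ and $(\sum_{i\ne I}b_i\xi_i)^2$ have conditional mean at most $2m\varepsilon$. Except with probability $4m\varepsilon/\delta$, both are less than $\delta$. In that case no truncation took place, $\|f\|_m^2\le1+\delta$, and $|\sum_i\xi_if(x_i)|\ge z-1$. ∎

*Proof of Theorem 1.* The function $R$ increases to infinity and $R(2m)\le R(m)+O(1)$. It therefore suffices to prove that the following claims hold almost surely for all large powers of two $m$.

**Claim A.** $\max_{m\le j\le2m}D_j\le49\,p\,R(m)$.

Let $Z\subset\mathbb R^{2m}$ consist of the vectors $(f(x_i)\mathbf 1\{i\le j\})_{i\le2m}$ with $m\le j\le2m$ and $\|f\|_j\le1$. It has index $p+1$, with constant $2A$. On the event of Lemma 2,
$$\sum_i\sup_Z\zeta_i^2\le\frac{C\log m}m\sum_{i\le2m}\min\big(m,1/\rho(x_i)\big). \tag{6}$$
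The right side has mean $2CS(m)\log m$. Hence it is at most $S(m)\log^4m$, except with probability $O(\log^{-3}m)$.

Apply Lemma 1 and (3) conditionally on the inputs. Except with probability $O(\log^{-2}m)$,
$$\max_{m\le j\le 2m}\sqrt{D_j}\le\sqrt{8(p+2)R(m)}+C+2\sqrt{\log\log m}\le7\sqrt{pR(m)}.$$
The exceptional probabilities are summable over powers of two.

**Claim B.** $D_m^*\ge\frac12\log\log m$.

Write $m=2^L$. Fix $f\in\mathcal F$ that is not almost everywhere zero, and put $a_l=\|f\|^2_{2^l}$. Call $l\ge1$ *good* if $a_l-a_{l-1}>a_{l-1}$, with ties decided by independent fair coins.

Exchange the two halves of the first $2^l$ inputs and flip the $l$-th coin. This preserves the joint law, reverses the status of $l$, and preserves the status of every larger index. Hence the statuses are independent fair coins. Almost surely, for large $L$, at least $L/3$ indices $l\le L$ are good and have $a_l>0$.

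Condition on the inputs and take such an $l$. Given the first $2^{l-1}$ noises, $a_l^{-1/2}\sum_{i\le2^l}\xi_if(x_i)$ is Gaussian with variance at least $1/2$. Whatever its mean, its square exceeds $\frac12\log L$ with probability at least $P(\xi_1^2>\log L)=L^{-1/2+o(1)}$. The probability that this never happens is at most $\exp(-L^{1/2+o(1)})$, which is summable.

**Claim C.** *If $S(m)\ge\log^{10}m$, then $D_m^*\ge\frac4{25}\log S(m)$.*

By (1), $S(m)\le1+\log m\cdot\sup_{1\le t\le m}t\,\mu(\rho<1/t)$. So there is $t\in[1,m]$ with
$$K:=t\,\mu(\rho<1/t)\ge S(m)^{4/5}\ge\log^8m .$$
Since $K\le t$, the integer $j=\lceil t/\sqrt K\rceil$ satisfies $j\le2t/\sqrt K\le m$. Apply Lemma 3 at sample size $j$, with $\varepsilon=1/t$, $\delta=1$ and $z^2=\frac12\log K$. It gives $D_j\ge\frac15\log K$, except with probability
$$\exp(-K^{1/4+o(1)})+8K^{-1/2}=O(\log^{-4}m).$$
This is again summable.

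If $S(m)<\log^{10}m$, Claim B gives $D_m^*\ge R(m)/22$. Otherwise Claim C gives a stronger bound. ∎

### 3.2 Estimating the Overfit of slp's

We now come to the main result.

**Theorem 2.** *Consider an slp with $n$ inputs and $k$ parameters, and a semialgebraic distribution $\mu$. The limit $\kappa=\lim\log S(m)/\log m$ exists and is a rational number in $[0,1]$.*

1. *If $\kappa>0$, then $D_m^*\asymp\log m$ almost surely. Moreover, for every $\delta>0$, with probability tending to one,*
$$2\kappa-\delta\le D_m/\log m\le2(k+1)\kappa+\delta .$$
2. *If $\kappa=0$, then almost surely, for all large $m$,*
$$\tfrac1{25}\log\log m\le D_m^*\le50(k+1)(n+3)\log\log m .$$
3. *If the constants of the program and the coefficients defining $w$ are rational, an algorithm computes $\kappa$.*

The function $\rho$ is defined by integrals and need not be semialgebraic. The next lemma replaces integration by a first-order operation at the price of logarithmic factors. Theorem 1 is insensitive to these factors.

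Let $\varphi(t)=t\log(e/t)$, with $\varphi(0)=0$. It is a continuous, increasing and concave map of $[0,1]$ onto itself. Since $\varphi(t)\ge t$, its $n$-th iterate satisfies $\varphi^n(t)\le t\log^n(e/t)$.

**Lemma 4.** *Let $h:Y\times[0,1]^n\to[0,1]$ be semialgebraic. There are a constant $C$ and a semialgebraic function $h^\flat:Y\to[0,1]$, computable from $h$, such that*
$$h^\flat(y)\le\int h(y,x)\,dx\le C\varphi^n(h^\flat(y))\qquad(y\in Y).$$

*Proof.* For $n=1$, take the largest area of a rectangle under the graph:
$$h^\flat(y)=\sup_{0\le a<b\le1}\ (b-a)\inf_{a<x<b}h(y,x).$$
Quantifier elimination ([22]) shows that $h^\flat$ is semialgebraic and computable. The lower bound is clear.

The sets $\{x:h(y,x)>t\}$ have at most $K$ connected components, with $K\ge1$ independent of $y$ and $t$. Each component has length at most $\min(1,h^\flat(y)/t)$. Integrating over $t\in(0,1)$ gives $\int h\,dx\le K\varphi(h^\flat)$.

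For $n>1$, apply this operation to the last variable, call the result $h_1$, and put $h^\flat=h_1^\flat$. By Jensen's inequality,
$$\int h_1\le\int h\le K\varphi\Big(\int h_1\Big).$$
Conclude by induction, using $\varphi(\min(1,Cs))\le C\varphi(s)$ for $C\ge1$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to $h(\alpha,\theta,x)=\min(\alpha^2g_\theta(x)^2,1)\,w(x)$ and put
$$\rho^\flat(x)=\inf\{h^\flat(\alpha,\theta):\alpha g_\theta(x)=1\},$$
with value $1$ if the set is empty. This function is semialgebraic, and $\rho^\flat\le\rho\le C\varphi^n(\rho^\flat)$. For small $\varepsilon$ it follows that
$$\{\rho^\flat<\varepsilon/\log^{n+1}(1/\varepsilon)\}\subset\{\rho<\varepsilon\}\subset\{\rho^\flat<\varepsilon\}. \tag{7}$$

Apply Lemma 4 again, now to $w(x)\mathbf 1\{\rho^\flat(x)<\varepsilon\}$. We obtain a semialgebraic function $\nu$ of the single variable $\varepsilon$ such that
$$\nu(\varepsilon)\le\mu(\rho^\flat<\varepsilon)\le C\varphi^n(\nu(\varepsilon)). \tag{8}$$
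By Puiseux's theorem, either $\nu(\varepsilon)\sim a\varepsilon^\beta$ as $\varepsilon\to0$, with $a>0$ and $\beta\ge0$ rational, or $\nu$ vanishes near $0$. In the second case put $\beta=\infty$.

Suppose first that $\beta\ge1$. Then (7) and (8) give $\mu(\rho<\varepsilon)=O(\varepsilon\log^n(1/\varepsilon))$. By (1), $S(m)=O(\log^{n+1}m)$. Thus $\kappa=0$, and item 2 follows from Theorem 1.

Suppose next that $\beta<1$. Then $\mu(\rho<\varepsilon)=\varepsilon^{\beta+o(1)}$, so $\kappa=1-\beta>0$. Theorem 1 gives the almost sure statement in item 1.

For the lower bound in probability, apply Lemma 3 with $\varepsilon=1/(m\log m)$, a small fixed $\delta$, and $z^2=2\kappa'\log m$, where $0<\kappa'<\kappa$. Both error terms tend to zero. For the upper bound, use only the vectors $(f(x_i))_{i\le m}$ with $\|f\|_m\le1$. They have index $k+1$. By (6), with probability tending to one, Lemma 1 applies with $\Sigma=S(m)\log^4m=m^{\kappa+o(1)}$. Now use (3).

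For item 3, quantifier elimination produces a formula for $\nu$ and decides whether $\nu$ vanishes near $0$. If it does not, the formula yields a nonzero polynomial $Q$ with $Q(\varepsilon,\nu(\varepsilon))=0$. Two monomials of $Q$ must have the same order as $\varepsilon\to0$, which leaves finitely many candidates for $\beta$. For each candidate $b$, the assertion that $\nu(\varepsilon)/\varepsilon^b$ has a finite positive limit is a decidable first-order sentence. ∎

Thus $D_m^*$ has order $\log\log m$ for the step of Example 1 and order $\log m$ for the pole. In Example 2 one program has the first order on the square and the second on the disc.

The proof also identifies the instruction sets for which there is a gap.

**Corollary 1.** *Fix an o-minimal expansion of the real field. The following are equivalent.*

1. *For all definable $g$ and $w$, either $D_m^*\asymp\log m$ almost surely, or $D_m^*\asymp\log\log m$ almost surely.*
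2. *The exponential function is not definable.*

*Proof.* Miller ([23]) proved that if the exponential is not definable, then every definable function of $\varepsilon\to0^+$ is eventually zero or asymptotic to some $a\varepsilon^\beta$ with $\beta\in\mathbb R$. This replaces Puiseux's theorem. The remaining steps use only closure under first-order definitions, uniform bounds on the number of components, and finiteness of the index. All three hold in o-minimal structures.

Conversely, suppose that the exponential is definable. For $a\ge1$ take the indicator of $[e^{-a^2},\,e^{-a^2}(1+e^{-a})]$, with $\mu$ uniform on $[0,1]$. Then $\rho(x)\asymp x\exp(-\sqrt{\log(1/x)})$, so $\log S(m)\sim\sqrt{\log m}$. Theorem 1 gives $D_m^*\asymp\sqrt{\log m}$. ∎

In particular, the gap persists when we add roots, fixed real powers, and the sine and exponential restricted to fixed bounded intervals.

## 4 SLP-Based Model Selection

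A penalized fitness accepts the superfluous term $\alpha g_\theta$ when $D_m>\lambda_m$, where $\lambda_m$ is the extra penalty charged for it. One may require that this error almost surely stops occurring, or only that its probability tends to zero. We treat the two requirements in turn.

### 4.1 Minimal Penalties

**Corollary 2.** *In the setting of Theorem 1, let $\lambda_m$ be nondecreasing. If $\lambda_m\ge50pR(m)$ for large $m$, the superfluous term is almost surely accepted only finitely often. If $\lambda_m<R(m)/25$ for infinitely many $m$, it is almost surely accepted infinitely often.*

*Proof.* The first assertion is immediate. If the term is accepted only finitely often, then $D_m^*\le\max(O(1),\lambda_m)$. Under the second hypothesis this contradicts Theorem 1. ∎

For slp's the minimal penalty therefore has the order of BIC when $\kappa>0$ and the order of Hannan-Quinn when $\kappa=0$. A constant penalty, as in AIC, never gives almost sure rejection. For two fixed complexities, the VC-fitness in Equation 18 of [1] corresponds to a penalty of order $\sqrt{m\log m}$, far more than is needed.

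The constant in BIC can be too small. Multiples of $1/((x-\theta_1)(x-\theta_2))$ approximate every vector supported on two sample points. So $D_m$ is at least the sum of the two largest $\xi_i^2$, which is asymptotic to $4\log m$, whereas BIC charges $3\log m$.

### 4.2 Rates at a Fixed Sample Size

Write $D_m\asymp_Pr(m)$ if for every $\delta>0$ there is $C$ such that $P(r/C\le D_m\le Cr)\ge1-\delta$ for large $m$. A single function already gives a $\chi_1^2$ lower bound for $D_m$, with probability tending to one. Hence $r$ cannot tend to zero.

For the programs whose VC dimension is bounded in [1], which end in a sign test, only the three classical orders occur.

**Proposition 1.** *Suppose that an slp takes values in $\{0,1\}$ and that $\mu$ is semialgebraic. Then $D_m\asymp_P1$, $D_m\asymp_P\log\log m$ or $D_m\asymp_P\log m$.*

*Proof.* By Theorem 2 we may assume $\kappa=0$, so that $\mu(\rho=0)=0$. Put $B_\theta=\{g_\theta=1\}$. Since $\rho$ vanishes on every null set $B_\theta$, almost surely none of these sets meets the sample.

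Suppose that the positive values of $\mu(B_\theta)$ are bounded below. By (5), with probability tending to one, each non-null $B_\theta$ contains at least $cm$ sample points. Lemma 1 with $\Sigma=1/c$ gives $D_m=O_P(1)$.

Otherwise apply Lemma 4 to $h=g_\theta w$. The image of $h^\flat$ is semialgebraic and has arbitrarily small positive elements, so it contains an interval $(0,\varepsilon_0)$. For $1\le l\le\sqrt{\log m}$ choose $\theta_l$ with $h^\flat(\theta_l)=(\log m)^{-(n+1)l}$. The sets $B_{\theta_l}$ have measure at least $m^{-1/2}$, and consecutive measures decrease by a factor of at least $c\log m$.

With probability tending to one, all their sample counts are within a factor two of the means. Their normalized indicators then have inner products $o(1)$. By (3) and (4), $D_m\ge c\log\log m$ with probability tending to one. Theorem 2 gives the upper bound. ∎

Real-valued programs behave differently. Put $\ell_0=\log m$ and $\ell_{i+1}=\log\ell_i$. A *logarithmic rate* is a finite product $r=\prod_i\ell_i^{a_i}$ with rational exponents.

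**Theorem 3.** *Let $r$ be a logarithmic rate. There is an slp, with inputs uniform on a cube, such that $D_m\asymp_Pr$ if and only if $r=\log m$ or $1\le r\le\log\log m$ for all large $m$.*

For instance, $\sqrt{\log\log m}$ and $\log\log\log\log m$ occur, while $\sqrt{\log m}$ and $(\log\log m)^2$ do not.

*Proof.* Distinct logarithmic rates have different orders of growth, so necessity follows from Theorem 2. The constant program gives $r=1$ and the pole gives $r=\log m$.

In the remaining cases there is $j\ge0$ with $\ell_{j+2}\le r\le\ell_{j+1}$ for large $m$. We can then write
$$r^q=\prod_{i=j+1}^J\ell_i^{b_i},$$
with integers $q\ge2$ and $b_i$. Let $B=\max_i|b_i|\ge1$.

The construction rests on a singularity of type $x^{-1/2}$, whose squared empirical norm is about $m\log m$. Through it a fixed program becomes sensitive to the sample size. One piece of the program, the *signal*, has an adjustable position $u$. The other pieces, the *ballast*, dominate the norm unless $\log u=O(r)$.

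*The program.* If $x,x'$ are two input coordinates, then $t=-2\log\max(x,x')$ is a standard exponential variable. An slp computes $e^{t/2}=1/\max(x,x')$. For $s,u\ge1$ put
$$H_s=e^{t/2}\mathbf 1\{t\le s\},\qquad G_u=e^{t/2}\mathbf 1\{u-1<t\le u\}.$$
Then $EH_s^2=s$ and $EG_u^2=1$. Each occurrence of these symbols uses its own pair of coordinates.

The parameters are real numbers $s_1,\dots,s_J,u,v\ge1$, listed in this order and subject to the following condition:
$$\text{for }1\le i\le j,\text{ every parameter listed after }s_i\text{ is at most }s_i/8. \tag{9}$$
We also use a symbol $s_0$, with $H_{s_0}=e^{t/2}$.

A *weight* is a formal product $W=e^\lambda M$, where $M$ is a monomial in $s_0,\dots,s_J,u,v$ and $\lambda$ is an integer linear form in $s_1,\dots,s_J,v$. The function $F_W$ is obtained by replacing $e^\lambda$ with $e^{\lambda/2}$ and each factor $s$ of $M$ with $H_s$.

Put $P_i=s_0(s_1\cdots s_i)^B$. The signal is $F_{P_J}G_u$, and its weight is $P_J$. The ballast pieces are the functions $F_W$ for the following weights, in which all denominators cancel:
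$$P_i\,(e^{s_{i+1}}/s_i)^{\pm1}\quad(0\le i<j), \tag{10}$$
$$P_J\,(e^{s_{i+1}}/s_i)^{\pm1}\quad(j\le i<J), \tag{11}$$
$$P_J\,v^q\Big/\prod_{i>j}s_i^{b_i},\qquad P_J\,ue^{-v},\qquad P_J\,u^9/s_j. \tag{12}$$
One more input coordinate selects which piece is output, all pieces being equally likely. We regard a piece as zero where it is not selected. If the parameters violate their constraints, the output is zero. This is an slp in the parameters $e^{s_i/2},e^{u/2},e^{v/2}$.

*Empirical norms.* Put $T=\log m$, $\bar s_0=2T$, and $\bar s=\min(s,2T)$ for each parameter $s$. With probability $1-O(1/m)$, all exponential variables in the sample are at most $2T-1$. We work on this event. On the sample we then have $H_s=H_{\bar s}$ and $G_u=G_{\bar u}$.

Let $\bar W$ be the number obtained by putting bars on the factors of $M$ and leaving $\lambda$ unchanged. Let $W^*$ be the largest $\bar W$ among the ballast pieces. By (11), $W^*\ge\bar P_J$.

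**Claim A.** *With probability tending to one, simultaneously for all parameters, each ballast piece has squared empirical norm at least $cm\bar W$. The same holds for the signal when $u\le\sqrt T$ is an integer.*

Let $d$ be the number of exponential variables. Divide $[0,\lfloor T/(4d)\rfloor]^d$ into unit cubes. Each combination of a cube and a selected piece has probability at least $cm^{-1/4}$. By Chernoff's bound, with probability tending to one, every combination receives at least half its expected number of sample points.

On a unit cube each $e^t$ varies by a bounded factor. Sum over the cubes on which the indicators of the piece equal one, and use $\lfloor\min(s,T/(4d))\rfloor\ge c\bar s$. This proves the claim. We work on this event too.

*Cells.* Fix a piece of weight $W$ and put $\omega=\bar W/W^*\le1$. Let $\zeta$ be the vector of its sample values divided by $\|g_\theta\|_m$. The *contribution* of the piece on a parameter set $\Theta$ is $\sup_\Theta\langle\xi,\zeta\rangle^2$. We shall split the parameters into a bounded number of sets and show that every contribution is $O_P(r)$. This implies $D_m=O_P(r)$.

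A *cell* $Q$ of the piece is obtained by fixing, for each of its factors $H_s$, the largest power of two $\sigma\le\bar s$. For the signal we also fix $u_Q=\lceil\bar u\rceil$. Let $E_Q$ be the product of the corresponding functions $H_{2\sigma}^2/\sigma$. For the signal, multiply it by $e^t\mathbf 1\{u_Q-2<t\le u_Q\}$, where $t$ is the variable of $G_u$. Then $\int E_Q\,d\mu\le C$, and Claim A gives
$$\zeta_i^2\le C\omega E_Q(x_i)/m\qquad\text{on }Q. \tag{13}$$
Put $\Omega(\Theta)=\sum_Q\sup_{Q\cap\Theta}\omega$. By (13), Markov's inequality and Lemma 1, the contribution on $\Theta$ is
$$O_P\big(\log(2+\Omega(\Theta))\big). \tag{14}$$

Call the parameters *pinned* if $\frac12\log\bar s_i\le s_{i+1}\le2\log\bar s_i$ for all $0\le i<j$. For $j=0$ this is no restriction. If the inequalities hold at all indices below $i$, then $\bar s_l\asymp\ell_l$ for $l\le i$. These variables therefore occupy only a bounded number of dyadic ranges.

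**Claim B.** *On the unpinned parameters every piece contributes $O_P(1)$. On the pinned parameters every ballast piece contributes $O_P(r)$.*

Suppose that pinning first fails at index $i<j$. By (10),
$$W^*\ge\bar P_i\exp|s_{i+1}-\log\bar s_i|\ge\bar P_ie^{s_{i+1}/2}.$$
For the pieces in (10) with index at most $i$, these parameters meet a bounded number of cells. By (9), every other piece has $\bar W\le\bar P_is_{i+1}^Ce^{s_{i+1}/8}$, and hence $\omega\le Ce^{-s_{i+1}/4}$. The parameters with $\lfloor s_{i+1}\rfloor=a$ meet at most $Ca^C$ cells. Thus $\Omega\le\sum_{a\ge1}Ca^Ce^{-a/4}=O(1)$, and (14) applies.

For pinned parameters, all of $\bar s_{j+1},\dots,\bar s_J,\bar u,\bar v$ are at most $\bar s_j\le C\ell_j$. So at most $C\ell_{j+1}^C$ cells of a ballast piece are met. By (14) its contribution is $O_P(\ell_{j+2})$, and $\ell_{j+2}\le r$.

**Claim C.** *On the pinned parameters the signal contributes $O_P(r)$.*

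These parameters meet at most $C\ell_{j+1}^C$ cells for each value of $u_Q$, and at most $T^2$ cells in all. By (14), those with $\omega<T^{-2}$ contribute $O_P(1)$.

For the others put $\Lambda=1/\omega\in[1,T^2]$. The last weight in (12) gives $\bar u^9\le\Lambda\bar s_j\le2T^3$. So $u=\bar u$, and for large $m$ at most $\sqrt T$ cells remain.

The weights (11) give $|s_{i+1}-\log\bar s_i|\le\log\Lambda$ for $j\le i<J$. In particular $\bar s_{i+1}=s_{i+1}$. Put $\Delta=\log(e\Lambda)$. Starting from $\bar s_j\asymp\ell_j$, induction shows that
$$\frac1{C\Delta}\le\frac{\bar s_i}{\ell_i}\le C\Delta\qquad(j\le i\le J).$$
Indeed, the bound at $i$ implies $|s_{i+1}-\ell_{i+1}|\le C\Delta$, and both $s_{i+1}$ and $\ell_{i+1}$ are at least $1$.

The first weight in (12) now gives $\bar v^q\le C\Lambda\Delta^Cr^q$. Since $q\ge2$, we get $\bar v\le C\Lambda r$. The second weight gives $\log u\le\log\Lambda+\bar v$; if $v>2T$ this inequality is trivial. Hence $\log u\le C\Lambda r$, and
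$$\omega\le\frac{Cr}{r+\log u_Q}. \tag{15}$$

Next we bound the sample sums of $E_Q$. The signal contains exactly one factor $H_{s_0}$. So $E_Q\le Ye^t/T$, where $t$ is standard exponential and $Y$ is independent of $t$, with $EY\le C$. Thus $P(E_Q>y)\le C/(Ty)$ for all $y>0$. It follows that
$$P\big(\max_{i\le m}E_Q(x_i)>m\big)\le C/T,\qquad \int\min(E_Q,m)^2\,d\mu\le Cm/T.$$
By Chebyshev's inequality, $\sum_iE_Q(x_i)\le Cm$ except with probability $O(1/T)$. With probability tending to one this holds for all remaining cells at once.

By (13) and (15), on each of these cells
$$\sum_i\sup\zeta_i^2\le\tau_Q^2:=\frac{Cr}{r+\log u_Q}.$$
Apply Lemma 1 to the vectors $\zeta/\tau_Q$, with $\Sigma=1$. Then apply (3) with $z^2=2C_1(r+\log u_Q)$. The contribution of the cell is $O(r)$, except with probability $e^{-C_1r}u_Q^{-C_1}$. Since $e^r\ge\ell_{j+1}$, the sum of these probabilities tends to zero when $C_1$ is large enough.

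**Claim D.** *For each $\delta\in(0,1)$, $D_m\ge c\delta r$ with probability at least $1-\delta-o(1)$.*

Take $s_i=\ell_i$ for $i\ge1$ and $v=r/9$. Let $u$ range over $1,\dots,U$, where $U=\lfloor e^{r/9}\rfloor\le\ell_j^{1/9}$. For large $m$ these parameters satisfy (9), and every weight in (10)–(12) has $\bar W\le C\bar P_J$.

Apply Markov's inequality to the sum of the $U$ squared empirical norms, written with barred subscripts. With probability at least $1-\delta-o(1)$, at least $U/2$ of these functions have squared empirical norm at most $Cm\bar P_J/\delta$.

Their signals have disjoint supports and, by Claim A, squared norms at least $cm\bar P_J$. After normalization the functions are therefore $c\sqrt\delta$-separated. Since $\log U\sim r/9\to\infty$, the claim follows from (3) and (4).

Claims B and C give the upper bound, and Claim D gives the lower bound. ∎

## 5 Conclusions and Future Research

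We have found the order of the minimal penalty for every scalable class of finite VC dimension. The VC dimension affects only the constant. The order is governed by how cheaply the class can isolate a point of the input distribution. For slp's with semialgebraic inputs it is $\log m$ or $\log\log m$, and the alternative is decidable. At a fixed sample size, classifiers have three possible orders, while real-valued programs attain every logarithmic rate outside the gap.

The free multiplier cannot be dropped. Without it, the indicator of $\{x=\theta\}$ gains $2\max_i\xi_i-1$, which has order $\sqrt{\log m}$. For an unscaled model with target $g_{\theta_0}$, our upper bounds still apply through the program $g_\theta-g_{\theta_0}$, but the possible exact rates remain to be classified.

Two further questions are left open. The first is whether $D_m/\log m$ converges for every slp; Theorem 2 only locates it between $2\kappa$ and $2(k+1)\kappa$. The second is whether $\kappa$ can be estimated cheaply enough to be used inside a GP run, since the algorithm given here relies on quantifier elimination.
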